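# Stochastic Dominance of Index Policies in Restless Bandits: Risk-Aware Planning and Learning without a Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware methods for restless bandits fix a utility function, add the accumulated reward to the state, and compute an index for that utility. We show that none of this is needed for the total reward of a discounted problem whose relaxation is non-degenerate and stable. With $N$ arms and effective horizon $H$, the risk-neutral index policy first-order stochastically dominates every history-dependent policy, up to an error $CHe^{-cN}$. It is thus nearly optimal for every target probability and every concave, convex or S-shaped utility at once. For identical stationary arms, a tie-breaking rule extends the guarantee to every concave utility of the individual returns, and we obtain a learning guarantee along a single trajectory. For a fixed number of arbitrary arms, and more generally for finite Markov decision processes, we prove a dominance theorem with error $Ce^{-cH}$. Both rates are optimal up to the constant in the exponent.

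## 1 Introduction

A restless bandit (RB) consists of $N$ Markov decision processes (MDPs), called arms, of which only $M$ can be activated in each period. The arms may be machines that share a repair crew or patients who share a treatment. The standard policy ranks them by an index obtained from a relaxation (Whittle, 1988). Under stability conditions such policies are asymptotically optimal (Weber and Weiss, 1990; Verloop, 2016). If the relaxation is also non-degenerate, the optimality gap beats the central limit rate (Zhang and Frazier, 2021) and can be exponentially small in $N$ (Gast et al., 2023, 2024; Hong et al., 2024).

These guarantees concern the expected reward, whereas a planner may care about rare bad outcomes. Following Mate et al. (2021), Akbarzadeh, Adulyasak and Delage (2024) formulate an RB with a utility of each arm's return. They augment the state as in Bäuerle and Rieder (2014), give sufficient conditions for indexability, and define a risk-aware Whittle index. They do not bound the suboptimality of this index, and they leave infinite-horizon learning guarantees open. They also motivate their model by the danger of many simultaneous failures, which a sum of individual utilities does not measure.

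We ask how much any risk-aware policy can gain over the risk-neutral one. Under the conditions below, the gain is exponentially small, uniformly over utilities. We make three contributions.

1. **Dominance with many arms (Theorem 3).** No policy raises the probability that the total reward exceeds any target by more than $CHe^{-cN}$. The arms may be non-stationary and of several types, and indexability is not required.
2. **Arm-level risk and learning (Theorems 7 and 8).** For identical stationary arms, the index policy with ties broken in favor of the poorest arms solves the problem of Akbarzadeh et al. (2024) for every common concave utility, with an exponentially small gap. The policy can be learned along one trajectory.
3. **Dominance with a long horizon (Theorem 10).** In a finite MDP with a unique optimal policy that is ergodic and has positive variance, this policy dominates all others up to $Ce^{-cH}$. Proposition 11 shows that neither exponential rate can be improved.

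Several earlier results are related. Mandl (1974) studies optimality in distribution on the central limit scale. Bäuerle et al. (2024) show that a unique average-optimal policy stays optimal for exponential utilities with a small risk parameter. Moghimi et al. (2026) show that smooth utilities become risk-neutral at late times. Fu et al. (2026) prove exponential concentration of RB policies around a fluid trajectory. Concentration compares policies only after the target is shifted by more than the size of the fluctuations. Our bounds compare them at the same target, and remain informative for exponentially rare events.

Our proofs use the idea that independent background noise can turn an unfavorable gamble into a stochastically dominated one. This idea is due to Pomatto et al. (2020) and Mu et al. (2024), and Lemma 13 is an approximate form of their criterion. We show that the future rewards of the index policy supply such noise, and that a competitor's deviations can be written as a sequence of such gambles. On the arm-level side, Tu et al. (2024) equalize the expected returns of identical arms. Blanchard and Jaillet (2024) use ties to obtain exponentially small welfare gaps in mechanism design.

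Section 2 defines the problems. Section 3 treats planning with many arms, Section 4 learning, and Section 5 long horizons. Section 6 concludes, and the appendices contain the proofs.

## 2 Problem Definition

### 2.1 Notation

We write $|\cdot|$ for the $\ell_1$ norm and $v\cdot w$ for the inner product. The discount factor is $\beta\in(0,1)$, and $H:=1/(1-\beta)$. For a vector $z$ indexed by state-action pairs, $zP:=\sum_{x,a}z(x,a)P(\cdot|x,a)$. For a function $h$ of the state, $Ph(x,a):=\sum_{x'}P(x'|x,a)h(x')$. Positive constants $c,C$ may change from line to line.

### 2.2 Discounted RB

The arms have a finite state space $\mathcal X$, which is partitioned into *types*. An arm never changes type. At time $t$, an arm in state $x$ under action $a\in\{0,1\}$ earns $r_t(x,a)\in[0,1]$ and moves according to $P_t(\cdot|x,a)$, independently of the other arms. At most $M=\alpha N$ arms are active at a time. Policies may be randomized and history-dependent.

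Let $n_t(x)$ count the arms in state $x$, and let $y_t(x,a)$ count those that also take action $a$. The return of arm $i$ and the system return are
$$R^i:=(1-\beta)\sum_{t\ge0}\beta^t r_t(X^i_t,A^i_t),\qquad \bar R:=\frac1N\sum_{i}R^i .$$

### 2.3 Planning Problems

**Problem SRB (System-level risk).** Given a non-decreasing $U:[0,1]\to[0,1]$, maximize $\mathbb E[U(\bar R)]$.

**Problem ARB (Arm-level risk).** Given a concave, non-decreasing, 1-Lipschitz $U$, maximize $\frac1N\sum_i\mathbb E[U(R^i)]$.

Problem ARB is Problem RISRB of Akbarzadeh et al. (2024) with a common risk-averse utility.

**Definition 1 (Dominance gap).** For a given initial state,
$$\operatorname{Gap}(\pi):=\sup_{\pi'}\ \sup_{u\in\mathbb R}\ \big[\mathbb P_{\pi'}(\bar R>u)-\mathbb P_{\pi}(\bar R>u)\big].$$

A non-decreasing utility is a mixture of indicators of half-lines. Hence $\operatorname{Gap}(\pi)$ is the largest optimality gap of $\pi$ in Problem SRB over all $U$.

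## 3 Dominance of the Index Policy

### 3.1 The Relaxation and Its Priority Policy

The risk-neutral relaxation imposes the budget only in expectation. It maximizes $\sum_t\beta^t\,r_t\cdot y^*_t$ over probability vectors $y_t^*$ with state marginals $\mu_t^*$, where $\mu_0^*$ is given, subject to
$$\mu^*_{t+1}=y_t^*P_t,\qquad \sum_xy_t^*(x,1)\le\alpha .$$

A solution is *non-degenerate* if, at each $t$, the budget is tight, one *marginal* state $m_t$ uses both actions, and every other state $x$ uses exactly one action $a_t^*(x)$. Let $\mathcal E_t$ be the set of state-action pairs in use.

A *priority policy* fixes an order of the states at each time. States with $a_t^*(x)=1$ come first, then $m_t$, then the rest. The policy activates the $M$ highest-ranked arms. The choice among arms in the same state does not affect the law of the counts or of $\bar R$.

Call $D\in\mathbb R^{\mathcal X}$ *balanced* if it sums to zero on every type. Let $\Gamma_tD$ be the unique vector supported on $\mathcal E_t$ that has state marginal $D$ and satisfies $\sum_x(\Gamma_tD)(x,1)=0$. When $n_t/N$ is close to $\mu_t^*$, a priority policy chooses
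$$y_t=Ny_t^*+\Gamma_t(n_t-N\mu_t^*).\tag{1}$$
The mean deviation from the relaxation therefore evolves by the linear map $\Phi_tD:=(\Gamma_tD)P_t$.

**Assumption 2.** There are a non-degenerate solution and a constant $B$ such that $\beta\ge1/B$ and the following hold for all $t$.

- (a) $P_t(x'|x,a)\ge1/B$ whenever $x$ and $x'$ have the same type.
- (b) $y^*_t\ge1/B$ on $\mathcal E_t$.
- (c) There are numbers $g_t$, prices $\lambda_t\ge1/B$ and functions $h_t$ bounded by $B$ such that
$$\Delta_t(x,a):=g_t+\lambda_ta+h_t(x)-r_t(x,a)-\beta P_th_{t+1}(x,a)$$
vanishes on $\mathcal E_t$ and is at least $1/B$ elsewhere.
- (d) $|\Phi_{t+k-1}\cdots\Phi_tD|\le B(1-1/B)^k|D|$ for all $k$ and all balanced $D$.
- (e) Some state $x_t\ne m_t$ of the same type as $m_t$ satisfies $|r_t(x_t,a)-r_t(m_t,a)|\ge1/B$ for $a=a_t^*(x_t)$.

Conditions (b)–(d) are uniform versions of non-degeneracy, strict complementarity and local stability. Conditions of this kind underlie the exponential bounds for the mean. Condition (e) ensures that the total reward is random.

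### 3.2 System-Level Risk

**Theorem 3 (Dominance).** *Under Assumption 2 there are $\epsilon,c,C>0$, depending only on $B$, with the following property. If $n_0/N-\mu_0^*$ is balanced and has norm at most $\epsilon$, then every priority policy $\pi$ satisfies*
$$\operatorname{Gap}(\pi)\le CHe^{-cN}.$$
*Moreover, let $\pi'$ start from any other state with the same number of arms of each type. Then, for all $u$,*
$$\mathbb P_{\pi'}\big(\bar R>u+C(1-\beta)\big)\le\mathbb P_\pi(\bar R>u)+CHe^{-cN}.$$

***Proof Sketch.*** We couple an arbitrary competitor to the priority policy and write the difference of their returns as $\sum_t\beta^tY_t$. Each $Y_t$ satisfies $\mathbb E e^{\varepsilon Y_t}\le1$, even after conditioning on the current transition counts of the priority policy. That policy's later rewards are conditionally independent of $Y_t$. Up to an exponentially small error, they have a density whose logarithmic derivative is at most $\varepsilon$ in absolute value. Adding $Y_t$ to such a variable cannot raise a tail probability, so the terms can be removed one at a time. See Appendix B. ∎

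**Remark 4.** Put $\delta=CHe^{-cN}$. The $q$-quantile of $\bar R$ under any policy is at most its $(q+\delta)$-quantile under $\pi$. Whenever the smallest achievable probability of missing a target is at least $\sqrt\delta$, the policy $\pi$ attains it within a factor $1+\sqrt\delta$. The choice $U(u)=u$ gives exponential optimality in expectation.

### 3.3 Stationary Arms and Arm-Level Risk

For stationary arms, Assumption 2 can be checked on the average-reward relaxation. This program maximizes $r\cdot y^*$ subject to $\mu^*=y^*P$ and $\sum_xy^*(x,1)\le\alpha$. Let $\rho^*$ be its value.

**Assumption 5.** There is one type, the data do not depend on time, and $P>0$. The average-reward relaxation has a non-degenerate solution $y^*$ with marginal state $m$. Conditions (c) and (e) hold for some $B$, with time-independent quantities and with $\beta=1$. The map $\Phi$ has spectral radius less than one on balanced vectors.

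If the arms are also indexable, the Whittle index policy is a priority policy for $y^*$. Put $q:=y^*(m,1)/\mu^*(m)$. Constants in results under Assumption 5 depend on $(P,r,\alpha)$, but not on $N$ or $\beta$.

**Lemma 6.** *Under Assumption 5, Assumption 2 holds with $y_t^*\equiv y^*$ and a single $B$ for all $\beta$ close enough to one. There are also a function $f$ and a constant $\kappa>0$ such that, on $\mathcal E$,*
$$r(x,a)+Pf(x,a)-f(x)=\rho^*+\kappa\,\mathbb I(x=m)(a-q).\tag{2}$$

By (2), activation in the marginal state is worth $\kappa$ to the arm that receives it. The planner is indifferent about which arm that is. The *poorest-first* policy is a priority policy that, within a state, selects the arms with the smallest accumulated discounted reward.

**Theorem 7 (Arm-level risk).** *Under Assumption 5 there are $\epsilon,c,C>0$ such that the following holds whenever $|n_0/N-\mu^*|\le\epsilon$. For every utility in Problem ARB, the optimality gap of the poorest-first policy is at most*
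$$C\big(e^{-cH}+He^{-cN}\big).$$
*The same bound holds for $\mathbb E[\Psi(R^1,\dots,R^N)]$ whenever $\Psi$ is non-decreasing, Schur-concave and $1/N$-Lipschitz in $\ell_1$.*

The last class includes S-shaped functions of the average concave utility, such as $\Psi=V(\frac1N\sum_iU(R^i))$ with $V$ non-decreasing and 1-Lipschitz.

***Proof Sketch.*** Jensen's inequality bounds any competitor's value by $\mathbb E[U(\bar R)]$ under that competitor. Theorem 3 replaces the competitor by the priority policy. A drift argument based on (2) shows that poorest-first keeps the individual returns exponentially close to $\bar R$. See Appendix D. ∎

## 4 Learning Policy

Suppose Assumption 5 holds, $P$ is unknown, and the initial state is arbitrary. The learner knows $r$ and $M$, observes one trajectory, and does not need to know the utility.

**Algorithm 1** (parameter $\ell$).

1. At time 0, activate no arm. At time 1, activate $\lfloor\alpha n_1(x)\rfloor$ arms in each state $x$.
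2. Estimate $P$ from the transitions out of time 1. Solve the average-reward relaxation for this estimate, obtaining $\hat y$ with marginal $\hat\mu$.
3. For $\ell$ periods, activate $\big\lfloor \frac{\hat y(x,1)}{\hat\mu(x)}\min\{n_t(x),N\hat\mu(x)\}\big\rfloor$ arms in each state $x$.
4. From then on, run the poorest-first policy of $\hat y$, counting rewards from the start of this step.

If a step is undefined, any feasible action is used. Step 3 follows the alignment idea of Yan (2024). For risk-neutral learning under related assumptions, see Wu et al. (2026).

**Theorem 8 (Learning).** *Under Assumption 5 there are $\ell_0,c,C>0$ such that the following hold for all $\ell\ge\ell_0$ and all $\beta$ close enough to one. For every policy $\pi'$, even one that knows $P$, and every $u$,*
$$\mathbb P_{\pi'}\big(\bar R>u+C\ell(1-\beta)\big)\le\mathbb P_{\mathrm{Alg}}(\bar R>u)+CHe^{-cN}.$$
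*For every utility in Problem ARB, the regret relative to the optimal value is at most $C\big(\ell(1-\beta)+He^{-cN}\big)$.*

If $\ell_0$ is unknown, the choice $\ell=\lceil\log H\rceil$ works for all large $H$.

## 5 A Fixed Number of Arms

We now fix $N$ and let $\beta\to1$. The result holds for a general finite MDP with rewards in $[0,1]$, with $\bar R$ denoting its normalized discounted return.

**Assumption 9.** The average-reward optimality equation has a solution whose maximizer $\sigma(s)$ is unique in every state $s$. The chain induced by $\sigma$ is unichain and aperiodic. Two of its closed walks through a recurrent state $s_0$ have equal lengths and different total rewards.

The last condition says that the asymptotic variance is positive.

**Theorem 10 (Dominance for long horizons).** *Under Assumption 9 there are $c,C>0$ such that $\operatorname{Gap}(\sigma)\le Ce^{-cH}$ for every initial state and every $\beta$.*

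For a stationary RB, the theorem is applied to the joint MDP, or to the MDP of counts when arms are identical. Assumption 9 holds for almost every choice of rewards and positive transition matrices, provided some arm has more than one state. Indeed, the advantage of an action over a stationary policy is a rational function of the data. It is not identically zero, as action-independent transitions show. With positive transitions, the condition on walks only requires that the reward under $\sigma$ is not constant.

**Proposition 11 (Sharpness).** *There is a two-state RB with $M=N/4$ that satisfies Assumption 5 and whose MDP of counts satisfies Assumption 9, such that every policy has $\operatorname{Gap}(\pi)\ge e^{-CNH}$ whenever $\beta\ge0.995$.*

This matches Theorem 3 for fixed $\beta$ and Theorem 10 for fixed $N$, up to the constant in the exponent.

## 6 Conclusion

In regular discounted restless bandits, the risk-neutral index policy is optimal in distribution up to an exponentially small error. For identical arms, protecting individual arms requires only a tie-breaking rule. The results are asymptotic, and we have not optimized their constants. They do not cover finite horizons, and Theorem 3 excludes degenerate or unstable relaxations. At the arm level, they do not cover distinct arms or non-concave utilities, for which it can pay to abandon some arms. These are the settings in which utility-specific indices may still have a substantial advantage.

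## References

- Akbarzadeh, N., Adulyasak, Y., and Delage, E. (2024). Risk-aware decision making in restless bandits: Theory and algorithms for planning and learning. arXiv:2410.23029.
- Bäuerle, N., Pitera, M., and Stettner, Ł. (2024). Blackwell optimality and policy stability for long-run risk-sensitive stochastic control. *SIAM J. Control Optim.* 62.
- Bäuerle, N. and Rieder, U. (2014). More risk-sensitive Markov decision processes. *Math. Oper. Res.* 39.
- Blanchard, M. and Jaillet, P. (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.
- Fu, J., Moran, B., and Niño-Mora, J. (2026). Weakly-coupled multi-action restless bandits: Exponential convergence in probability. arXiv:2604.15683.
- Gast, N., Gaujal, B., and Yan, C. (2023). Exponential asymptotic optimality of Whittle index policy. arXiv:2012.09064.
- Gast, N., Gaujal, B., and Yan, C. (2024). LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
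- Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2024). Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
- Mandl, P. (1974). Estimation and control in Markov chains. *Adv. Appl. Probab.* 6.
- Mate, A., Perrault, A., and Tambe, M. (2021). Risk-aware interventions in public health: Planning with restless multi-armed bandits. *AAMAS*.
- Moghimi, M., Coache, A., and Ku, H. (2026). Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131.
- Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024). Background risk and small-stakes risk aversion. *AER: Insights* 6.
- Pomatto, L., Strack, P., and Tamuz, O. (2020). Stochastic dominance under independent noise. *J. Polit. Econ.* 128.
- Tu, X., Adulyasak, Y., Akbarzadeh, N., and Delage, E. (2024). Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.
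- Verloop, I. M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26.
- Weber, R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27.
- Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A.
- Wu, T., Zurek, M., Wang, W., and Xie, Q. (2026). Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
- Yan, C. (2024). An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. *IEEE CDC*.
- Zhang, X. and Frazier, P. (2021). Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

## Appendix A: Technical Lemmas

**Definition 12.** A random variable is *$(\varepsilon,\nu)$-smooth* if its distribution function is uniformly within $\nu$ of that of a $C^1$ probability density $p$ satisfying $p\le1$ and $|p'|\le\varepsilon p+\nu$.

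Smoothness is preserved by translations and mixtures. If it holds conditionally outside an event of probability $\nu'$, it holds unconditionally with $\nu+\nu'$ in place of $\nu$. Changing a smooth variable by at most $\delta$, outside an event of probability $\nu'$, adds at most $\delta+\nu'$ to $\nu$.

The function $\hat p:=p+\nu/\varepsilon$ satisfies $|\hat p'|\le\varepsilon\hat p$. Therefore
$$e^{-\varepsilon|s|}\hat p(u)\le\hat p(u+s)\le e^{\varepsilon|s|}\hat p(u).\tag{3}$$

**Lemma 13.** *Let $W$ be $(\varepsilon,\nu)$-smooth and independent of $Y$, where $\mathbb Ee^{\varepsilon Y}\le1$. Then, for all $u$,*
$$\mathbb P(W+Y>u)\le\mathbb P(W>u)+\nu\,(2+\mathbb E|Y|/\varepsilon).$$

***Proof.*** For $y$ of either sign, (3) gives
$$\int_0^yp(u-s)\,ds\le\hat p(u)\frac{e^{\varepsilon y}-1}{\varepsilon}+\frac{\nu|y|}{\varepsilon}.$$
The left side is within $2\nu$ of $\mathbb P(W+y>u)-\mathbb P(W>u)$. Average over $y=Y$. ∎

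**Lemma 14.** *Fix $b\in(0,1/2)$ and $\varepsilon>0$. Let $W=\sum_ja_j\zeta_j$ be a finite sum, where the $\zeta_j$ are independent Bernoulli variables with means in $[b,1-b]$. Suppose that for each level $l=0,\dots,K$, at least $K$ weights satisfy $be^{-l}\le|a_j|\le e^{-l}$. Then $W$ is $(\varepsilon,Ce^{-cK})$-smooth, with $c,C$ depending only on $b$ and $\varepsilon$.*

***Proof.*** We may assume that $K$ is large. Keep $K$ weights for each level and condition on all other terms. Then $|a_j|\le1$ and $b^2K\le\sum_ja_j^2\le2K$.

Let $G$ be an independent standard normal variable, and let $s\in(0,1)$ be chosen below. Write $p$ for the density of $W+sG$ and $\Lambda$ for its log moment generating function. For $|\theta|\le1$, put $p_\theta(u):=e^{\theta u-\Lambda(\theta)}p(u)$. Under this tilt the $\zeta_j$ remain independent, with means in $[b/e,1-b/e]$. In particular $cK\le\Lambda''(\theta)\le CK$.

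The characteristic function of such a Bernoulli variable has modulus at most $e^{-cv^2}$ at any $|v|\le1$. Apply this to level 0 when $|\xi|\le1$, and to level $l$ when $e^{l-1}<|\xi|\le e^l$. The characteristic function $\varphi_\theta$ of $p_\theta$ then satisfies
$$|\varphi_\theta(\xi)|\le\exp\big(-c_0K\min\{\xi^2,1\}-s^2\xi^2/2\big)\qquad(|\xi|\le e^K),$$
where $c_0\in(0,1]$ depends only on $b$. For larger $|\xi|$ it is at most $e^{-s^2\xi^2/2}$.

Take $s=e^{-c_0K/4}$. Then $\int_{|\xi|>1}|\xi||\varphi_\theta(\xi)|\,d\xi\le Ce^{-c_0K/2}$, and Fourier inversion gives
$$p_\theta\le CK^{-1/2},\qquad|p_\theta'|\le CK^{-1}.$$
By the Berry–Esseen theorem, $p_\theta$ gives mass at least $c\delta-CK^{-1/2}$ to the interval of radius $\delta\sqrt K$ around its mean $\Lambda'(\theta)$, for $\delta\le1$. Taking $\delta$ to be a small constant and using the bound on $p_\theta'$, we obtain $p_\theta(\Lambda'(\theta))\ge cK^{-1/2}$.

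Let $\theta_0:=\min\{\varepsilon/2,1\}$. If $u=\Lambda'(\theta)$ with $|\theta|\le\theta_0$, then
$$|p'(u)|/p(u)\le\theta_0+CK^{-1/2}\le\varepsilon.$$
If $u\ge\Lambda'(\theta_0)$, then
$$|p'(u)|=e^{\Lambda(\theta_0)-\theta_0u}\,|p_{\theta_0}'(u)-\theta_0p_{\theta_0}(u)|\le C\exp\Big(-\int_0^{\theta_0}v\Lambda''(v)\,dv\Big)\le Ce^{-cK}.$$
The case $u\le\Lambda'(-\theta_0)$ is symmetric. Finally, $p\le1$ and $\mathbb P(|sG|>\sqrt s)\le s$. So removing $sG$ changes the distribution function by at most $\sqrt s+s$. ∎

## Appendix B: Proof of Theorem 3

We may assume that $N$ is large. Call a quantity *negligible* if it is at most $CH^Ce^{-cN}$. Polynomial factors in $N$ and $H$ preserve this property. By taking a root, a negligible number in $[0,1]$ is at most $C'He^{-c'N}$. Put $t_*:=\lceil H(N+\log H)\rceil+2$, so that $NH\beta^{t_*}\le Ne^{-N}$.

### B.1 Typical Steps

Let $\varrho:=1-1/(2B)$. For balanced $D$, define
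$$\|D\|_t:=\sum_{k\ge0}\varrho^{-k}|\Phi_{t+k-1}\cdots\Phi_tD|.$$
By (d), we have $|D|\le\|D\|_t\le C|D|$ and $\|\Phi_tD\|_{t+1}\le\varrho\|D\|_t$.

Fix a radius $\epsilon_0\le1/(2B)$, and call $n_t$ *near* if $\|n_t/N-\mu_t^*\|_t\le\epsilon_0$. We choose $\epsilon$ so that $n_0$ is near. In a near state, (1) holds and every pair in $\mathcal E_t$ contains at least $N/(2B)$ arms.

Call step $t$ *typical* if, for each pair in $\mathcal E_t$, the empirical law of its arms' destinations is within $\eta$ of $P_t(\cdot|x,a)$ in $\ell_1$. The small constant $\eta$ is fixed in Lemma 16. From a near state, Hoeffding's inequality shows that the step is typical with probability at least $1-Ce^{-cN}$. The next state is then near, because $\varrho\epsilon_0+C\eta\le\epsilon_0$ for small $\eta$. Hence any $t_*$ consecutive steps from a near state are all typical, except with negligible probability.

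### B.2 Future Rewards Are Smooth

Under the priority policy, let
$$W_t:=\sum_{k\ge1}\beta^k\,r_{t+k}\cdot y_{t+k}.$$

**Lemma 15.** *Fix $\varepsilon>0$. Conditionally on any near value of $n_{t+1}$, the variable $W_t$ is $(\varepsilon,\nu)$-smooth with $\nu$ negligible.*

***Proof.*** We modify the policy at the times $s=t+k$ with $k\ge2$ even. Fix a set $I_s$ of $\lfloor N/(2B)\rfloor$ arms of the same type as $m_s$. An arm of $I_s$ takes action $a_s^*(x)$ in a state $x\ne m_s$, and action $a_s^*(x_s)$ in state $m_s$. Here $x_s$ is the state from (e). The other arms share the remaining budget by priority. Ties are always broken by label.

In a near state, both pairs $(m_s,0)$ and $(m_s,1)$ contain at least $|I_s|$ arms under (1). The modified rule therefore produces the same counts. Outside an event of negligible probability, $W_t$ is thus within $Ne^{-N}$ of the modified policy's sum over $k\le t_*$. It suffices to show that this finite sum is smooth.

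Reveal all states through time $t+t_*+1$, with one exception. At a modified time $s$ with $k\le t_*$, if an arm of $I_s$ lies in $\{x_s,m_s\}$, hide which of the two states it occupies. Such an arm takes the same action in both states, so the revealed information determines every action of every arm.

No two hidden bits occur at consecutive times, so the likelihood of the trajectory factorizes over the bits. Each alternative has a weight equal to a product of two transition probabilities, which lies in $[B^{-2},1]$. The bits are therefore conditionally independent, with means in $[B^{-2}/2,\,1-B^{-2}/2]$. By (e), a bit at time $t+k$ enters the sum with a coefficient whose absolute value lies in $[\beta^k/B,\beta^k]$.

Each arm of $I_s$ lands in $\{x_s,m_s\}$ with probability at least $2/B$. Except with negligible probability, each of these times therefore carries at least $K:=\lfloor N/(4B^2)\rfloor$ hidden bits. For $0\le l\le K$, the least even $k\ge2$ with $\beta^k\le e^{-l}$ satisfies $\beta^k\ge B^{-2}e^{-l}$ and $k\le t_*$. Lemma 14 now applies conditionally on the revealed information. ∎

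### B.3 Coupling with a Competitor

Let $n_t',y_t'$ be the counts under an arbitrary policy $\pi'$. We couple the two systems as follows.

After actions are chosen at time $t$, list the destinations of the priority system's arms in each pair $(x,a)$ in uniformly random order. Give the first $\min\{y_t(x,a),y_t'(x,a)\}$ of them to the competitor's arms in that pair, in order of label. Any remaining competitor arms receive fresh independent draws. Given the past, each list is an i.i.d. sample from $P_t(\cdot|x,a)$, so both systems have their correct laws.

Put $D_t:=n_t'-n_t$ and $d_t:=y_t'-y_t$. Let $\mathcal G_t$ contain both histories through the actions at time $t$, together with the priority system's transition *counts* in step $t$. It does not contain the random orders or the fresh draws of that step.

**Lemma 16.** *There are constants $\eta,\varepsilon>0$ and functions $Q_t$ on balanced integer vectors, with $Q_t(0)=0$ and $|Q_t(D)|\le C|D|$, such that*
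$$Y_t:=r_t\cdot d_t+\beta Q_{t+1}(D_{t+1})-Q_t(D_t)$$
*satisfies $\mathbb E[e^{\varepsilon Y_t}\mid\mathcal G_t]\le1$ whenever $n_t$ is near and step $t$ is typical.*

***Proof.*** All probabilities are conditional on $\mathcal G_t$. Let $e_t$ be the number of competitor arms outside $\mathcal E_t$ plus the competitor's unused budget. This is a non-negative integer. By (1) and the definition of $\Gamma_t$,
$$|d_t-\Gamma_tD_t|\le Ce_t,\qquad\text{and hence}\qquad|d_t|\le C(\|D_t\|_t+e_t).\tag{4}$$

*Step 1: the unmatched arms.* The vector $D_{t+1}$ is a signed sum of $|d_t|$ destinations. A pair with $d_t(x,a)>0$ contributes fresh draws. A pair with $d_t(x,a)<0$ lies in $\mathcal E_t$, and contributes a sample without replacement from the priority system's destinations. Since the step is typical,
$$|\mathbb ED_{t+1}-d_tP_t|\le\eta|d_t|,\qquad\mathbb E|D_{t+1}-\mathbb ED_{t+1}|\le C\sqrt{|d_t|}.\tag{5}$$

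If all unmatched arms of each type move to one designated state of that type, then $D_{t+1}=0$. So for any constant $L$, if $|d_t|\le L$, $\eta\le1/(2B)$ and $N$ is large,
$$\mathbb P(D_{t+1}=0)\ge(4B)^{-L}.\tag{6}$$

*Step 2: a Lyapunov function.* From (4) and (5),
$$\mathbb E\|D_{t+1}\|_{t+1}\le\varrho\|D_t\|_t+Ce_t+C\eta|d_t|+C\sqrt{|d_t|}.$$
By (4), we can choose $c_1>0$ with $3c_1|d_t|\le\frac{1-\varrho}2\|D_t\|_t+Ce_t$. Require $C\eta\le c_1$, and use $C\sqrt{|d_t|}\le c_1|d_t|+C_2\mathbb I(d_t\ne0)$. This gives
$$\mathbb E\|D_{t+1}\|_{t+1}\le\tfrac{1+\varrho}{2}\|D_t\|_t-c_1|d_t|+Ce_t+C_2\mathbb I(d_t\ne0).$$

Let $V_t(D):=\|D\|_t+C_3\mathbb I(D\ne0)$. We claim that, for suitable $C_3$ and $C_1$,
$$\mathbb EV_{t+1}(D_{t+1})\le V_t(D_t)-c_1|d_t|+C_1e_t.\tag{7}$$
There are four cases.

- If $e_t=0$ and $D_t=0$, then $d_t=0$ and $D_{t+1}=0$.
- If $e_t=0$ and $\|D_t\|_t\ge2C_2/(1-\varrho)$, the contraction absorbs $C_2$.
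- If $e_t=0$ and $0<\|D_t\|_t<2C_2/(1-\varrho)$, then $|d_t|$ is at most a constant $L$. By (6), the choice $C_3=C_2(4B)^L$ absorbs $C_2$.
- If $e_t\ge1$, the term $C_1e_t$ absorbs $Ce_t+C_2+C_3$.

None of $c_1,C_1,C_3$ depends on $\eta$.

*Step 3: the mean of $Y_t$.* The priority system uses only pairs in $\mathcal E_t$ and exhausts its budget. Condition (c) therefore gives
$$r_t\cdot d_t+\beta(d_tP_t)\cdot h_{t+1}-h_t\cdot D_t=\lambda_t\sum_xd_t(x,1)-\Delta_t\cdot y_t'\le-e_t/B.$$
Put $\chi:=1/(BC_1)$ and $Q_t(D):=h_t\cdot D+\chi V_t(D)$. By (5), (7) and $V_{t+1}\ge0$,
$$\mathbb EY_t\le-\chi c_1|d_t|+B\eta|d_t|\le-\tfrac12\chi c_1|d_t|,$$
once $\eta$ is small enough.

*Step 4: the exponential moment.* Changing one unmatched destination changes $Y_t$ by at most a constant. Reveal these $|d_t|$ destinations one at a time. The Doob martingale of $Y_t$ has bounded increments. For a draw without replacement, this follows by swapping two items in the random order, which changes the final sample in at most one element. Hoeffding's lemma gives
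$$\log\mathbb Ee^{\varepsilon Y_t}\le\big(-\tfrac12\chi c_1\varepsilon+C\varepsilon^2\big)|d_t|,$$
which is non-positive for a small constant $\varepsilon$. ∎

### B.4 Removing the Deviations

Let $S:=\sum_t\beta^tr_t\cdot y_t$ and $S':=\sum_t\beta^tr_t\cdot y_t'$. Define
$$Z_t:=\sum_{s<t}\beta^sr_s\cdot y_s'+\beta^t\big(Q_t(D_t)+r_t\cdot y_t+W_t\big).$$
Then
$$Z_0=S+Q_0(D_0),\qquad Z_{t+1}=Z_t+\beta^tY_t,\qquad|Z_{t_*}-S'|\le CNe^{-N}.$$

The variable $Z_t-\beta^tW_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the variable $W_t$ depends only on the priority system's evolution from $n_{t+1}$. The variable $Y_t$ depends only on the random orders and fresh draws of step $t$. So the two are conditionally independent. Also $|Y_t|\le CN$.

On the $\mathcal G_t$-measurable event that steps $0,\dots,t$ are typical, Lemmas 15 and 16 verify the hypotheses of Lemma 13. For $t<t_*$, the complement of this event has negligible probability. Hence $\mathbb P(Z_{t+1}>u)-\mathbb P(Z_t>u)$ is at most a negligible quantity, uniformly in $u$. Summing over $t<t_*$ gives
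$$\mathbb P(S'>u)\le\mathbb P\big(S+Q_0(D_0)>u-CNe^{-N}\big)+\text{negligible}.$$

By Lemma 15, $S=r_0\cdot y_0+W_0$ is smooth with negligible $\nu$. The shift $CNe^{-N}$ can therefore be dropped. Finally, $Q_0(D_0)$ is zero for a common initial state and is at most $CN$ otherwise. Since $\bar R=(1-\beta)S/N$, both claims follow. ∎

## Appendix C: Proof of Lemma 6

Put $a^*(x):=y^*(x,1)/\mu^*(x)$ for every $x$, including $m$. Let $P^*$ be the kernel of this randomized rule, and let $v:=P(\cdot|m,1)-P(\cdot|m,0)$. On balanced vectors,
$$\Phi D=DP^*-(D\cdot a^*)v.$$
Let $k$ solve $k-P^*k=a^*-\alpha$, and put $\omega:=1+v\cdot k=1+\sum_{j\ge0}(vP^{*j})\cdot a^*$.

On the space of balanced vectors, the matrix determinant lemma gives $\det(I-\Phi)=\omega\det(I-P^*)$. Both maps $\Phi$ and $P^*$ have spectral radius below one on this space. Hence both determinants are positive, and $\omega>0$.

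On $\mathcal E$ we have $a+Pk-k=\alpha+\omega\mathbb I(x=m)(a-q)$. Suppose that
$$g+\lambda a+h-Ph=r\quad\text{on }\mathcal E,\qquad h(m)=0.\tag{8}$$
Then $f:=h+\lambda k$ satisfies, on $\mathcal E$,
$$r+Pf-f=g+\lambda\alpha+\lambda\omega\,\mathbb I(x=m)(a-q).$$
Averaging under $y^*$ gives $g+\lambda\alpha=\rho^*$. This proves (2) with $\kappa=\lambda\omega>0$.

The square linear system (8) in $(g,\lambda,h)$ is nonsingular. Indeed, suppose $r=0$. The last identity gives $g+\lambda\alpha=0$ and $P^*f=f$, so $f$ is constant. It follows that $\lambda=0$, and then $g=0$ and $h=0$.

Replacing $P$ by $\beta P$ in (8) therefore changes the solution continuously near $\beta=1$. The strict inequalities in (c) persist. The other conditions of Assumption 2 do not involve $\beta$, apart from $\beta\ge1/B$. ∎

## Appendix D: Proof of Theorem 7

We may assume that $N$ and $H$ are large. We first prove that, under poorest-first,
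$$\frac1{N^2}\sum_{i,j}\mathbb E|R^i-R^j|\le C\big(e^{-cH}+He^{-cN}\big).\tag{9}$$

Let $\theta$ be a small constant. Until $\theta$ is fixed in Step 2, other constants do not depend on it. Take the radius $\epsilon_0\le\theta$ in Appendix B.1, and let $\tau$ be the first time at which the state is not near. Define
$$Z_t^i:=\beta^{-t}\sum_{s<t}\beta^s\big(r(X_s^i,A_s^i)-\rho^*\big)+f(X_t^i).$$
Then $\beta Z_{t+1}^i=Z_t^i+\xi_t^i$ with $|\xi_t^i|\le C$. For $t<\tau$, equation (2) shows that the conditional mean of $\xi_t^i$ given the history $\mathcal F_t$ is
$$\kappa\,\mathbb I(X_t^i=m)(A_t^i-q)+O(1-\beta).$$
Among the arms in state $m$, the policy activates those with the smallest $Z_t^i$.

For a set $I$ of arms, let $F_t(I):=N^{-2}\sum_{i,j\in I}e^{\theta(Z_t^i-Z_t^j)}$. With $L:=e^{\theta^2H}$, define
$$\Theta_t:=\min\Big\{\theta L,\ \min_I\big[F_t(I)+L(1-|I|/N)\big]\Big\}.$$

*Step 1: the minimizing set.* Suppose $\Theta_t<\theta L$, and let $I$ be a minimizer. Then $|I|\ge(1-\theta)N$. Removing an arm $i$ from $I$ cannot lower the objective, so
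$$\sum_{k\in I}e^{\theta|Z_t^i-Z_t^k|}\le NL.$$
Add these bounds for two arms $i,j\in I$. The arithmetic–geometric mean and triangle inequalities give $e^{\theta|Z_t^i-Z_t^j|/2}\le2L$. Thus the values $Z^i$ on $I$ have diameter at most $3\theta H$ at time $t$, and at most $4\theta H$ at time $t+1$.

*Step 2: drift.* Keep $I$ fixed, and let $s\in\{t,t+1\}$ with $s<\tau$. Let $I_s$ be the arms of $I$ in state $m$. The active fraction of $I_s$ is $q'=q+O(\theta)$. Put $b^i:=\kappa\mathbb I(i\in I_s)(A_s^i-q')$. Then $\sum_ib^i=0$, and $|b^i|\ge2\gamma$ on $I_s$, where $\gamma:=\kappa\min\{q,1-q\}/4$.

By Step 1, for $i,j\in I$ the increment of $Z^i-Z^j$ is bounded and has conditional mean $b^i-b^j+O(\theta)$. Choose $z$ that separates the values $Z_s^i$ of the active and passive arms in $I_s$. Put $w_i:=e^{\theta(Z_s^i-z)}$. Expanding the exponential gives
$$\mathbb E[F_{s+1}(I)\mid\mathcal F_s]\le(1+C\theta^2)F_s(I)+\frac{\theta}{N^2}\sum_{i,j\in I}(b^i-b^j)\frac{w_i}{w_j}.$$

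Let $v:=N^{-1}\sum_{I_s}w_i$ and $v':=N^{-1}\sum_{I_s}w_i^{-1}$, so that $vv'=F_s(I_s)$. Since $b^i$ and $w_i-1$ have opposite signs,
$$\frac1N\sum_ib^iw_i=-\frac1N\sum_i|b^i||w_i-1|\le-2\gamma(v-1)^+.$$
Similarly, $N^{-1}\sum_jb^j/w_j\ge2\gamma(v'-1)^+$. The normalized double sum is therefore at most
$$-2\gamma\big[(v-1)^+v'+v(v'-1)^+\big]\le-\gamma(vv'-4).$$
The last inequality follows by distinguishing whether $\max\{v,v'\}\ge2$. We obtain
$$\mathbb E[F_{s+1}(I)\mid\mathcal F_s]\le(1+C\theta^2)F_s(I)-\gamma\theta F_s(I_s)+4\gamma\theta.$$
For small $\theta$, the right side is non-negative on every history.

Any two arms are both in state $m$ at time $t+1$ with probability at least $B^{-2}$. Hence $\mathbb E[F_{t+1}(I_{t+1})\mid\mathcal F_t]\ge cF_t(I)$. On $\{\tau>t\}$, two applications of the drift bound give
$$\mathbb E\big[F_{t+2}(I)\,\mathbb I(\tau>t+1)\mid\mathcal F_t\big]\le\big[(1+C\theta^2)^2-c\gamma\theta\big]F_t(I)+C.$$
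Fix $\theta$ so that the bracket is at most one. Then, on $\{\tau>t\}$,
$$\mathbb E[\Theta_{t+2}\,\mathbb I(\tau>t+2)\mid\mathcal F_t]\le\Theta_t+C.$$
This also holds trivially when $\Theta_t=\theta L$. Since $\Theta_0\le C$, we get $\mathbb E[\Theta_t\mathbb I(\tau>t)]\le C(1+t)$ for even $t$.

*Step 3: proof of (9).* Let $t$ be the least even integer that is at least $H^2$. Then $\mathbb P(\tau\le t)$ is negligible. By Step 1, the fraction of pairs with $|Z_t^i-Z_t^j|>H$ is at most $2\Theta_t/(\theta L)$. On $\{\tau>t\}$, its expectation is at most $CH^2e^{-\theta^2H}$. Every other pair satisfies $|R^i-R^j|\le C\beta^t\le Ce^{-H}$, because
$$R^i=\rho^*+(1-\beta)\beta^tZ_t^i+O(\beta^t).$$
This proves (9).

*Step 4: optimality.* Put $\psi(u):=\Psi(u,\dots,u)$, which is non-decreasing and 1-Lipschitz. For any $\pi'$, Schur-concavity, Theorem 3 and (9) give, in turn,
$$\mathbb E_{\pi'}\Psi\le\mathbb E_{\pi'}\psi(\bar R)\le\mathbb E_\pi\psi(\bar R)+CHe^{-cN}\le\mathbb E_\pi\Psi+C\big(e^{-cH}+He^{-cN}\big).$$
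Problem ARB is the case $\Psi=N^{-1}\sum_iU(R^i)$. ∎

## Appendix E: Proof of Theorem 8

Since $P>0$, every state-action pair contains at least $cN$ arms at time 1, with probability at least $1-Ce^{-cN}$. With a probability of the same form, the estimate of $P$ is within any prescribed constant tolerance.

The primal equations on $\mathcal E$ form the transpose of the nonsingular system (8). Under a small perturbation of $P$, the primal solution stays positive on $\mathcal E$ and the dual inequalities stay strict. So $\hat y$ is unique, has support $\mathcal E$, and is as close to $y^*$ as required.

Step 3 of the algorithm activates at most $N\sum_x\hat y(x,1)=M$ arms. Consider its deterministic version, with $y^*$ in place of $\hat y$ and no rounding. If $\mu\ge s\mu^*$ with $s\in[0,1]$, the resulting state-action distribution is at least $sy^*$. The next state distribution is then at least
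$$s\mu^*+(1-s)/B\ge\big(s+(1-s)/B\big)\mu^*.$$
From any start, the distance to $\mu^*$ after $\ell_0$ steps is at most $2(1-1/B)^{\ell_0}$. Choose $\ell_0$ so that this is at most $\epsilon/2$, where $\epsilon$ suits Theorems 3 and 7.

The deterministic map is Lipschitz. Estimation, rounding and sampling errors in the last $\ell_0$ steps thus add at most $\epsilon/2$, except with probability $Ce^{-cN}$. Step 4 of the algorithm therefore starts within $\epsilon$ of $\mu^*$ and uses a correct priority order.

Each arm's return differs by at most $(\ell+2)(1-\beta)$ from its return counted from that time. The second part of Theorem 3 gives the first claim. Combining it with Jensen's inequality and (9) gives the regret bound, since $e^{-cH}\le C(1-\beta)$. ∎

## Appendix F: Proof of Theorem 10

We may assume that $H$ is large. Let $S(s)\in[0,H]$ be the unnormalized return of $\sigma$ from state $s$. Let $S(s,a)$ be the return when the first action is $a$ and $\sigma$ is used afterwards.

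*Step 1: for each fixed $\varepsilon>0$, every $S(s)$ is $(\varepsilon,Ce^{-cH})$-smooth.* Let $\ell$ be the common length of the two walks in Assumption 9. Cut the trajectory into blocks of length $\ell$. Reveal it entirely, except that when a block equals one of the two walks, hide which one.

The hidden bits are conditionally independent, with a fixed mean in $(0,1)$. A block starting at time $t$ has coefficient $\beta^t\delta_\beta$, where $|\delta_\beta|\le\ell$ and $\delta_\beta$ has a nonzero limit as $\beta\to1$.

For each level $l$, the times with $e^{-l-1}\le\ell\beta^t\le e^{-l}$ form a window of length at least $H/2$. The chain is unichain and aperiodic. So every stretch of a suitable fixed length contains a hidden block with probability at least $c$, given the past. For $K=\lfloor c'H\rfloor$ with $c'$ small, each of the windows $l=0,\dots,K$ thus contains $K$ hidden blocks, except with probability $Ce^{-cH}$. Lemma 14 applies.

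*Step 2: one deviation.* Fix $a\ne\sigma(s)$. Run the two trajectories independently until the first time $T\ge1$ at which both are in $s_0$, and let them agree afterwards. The time $T$ has an exponential tail that does not depend on $\beta$. We can write
$$S(s)=J+\beta^TW,\qquad S(s,a)=J+Y+\beta^TW.$$
Here $0\le J\le T$, $|Y|\le T$, and $W$ is a copy of $S(s_0)$ independent of $(T,J,Y)$.

As $\beta\to1$, $\mathbb EY$ converges to the advantage of $a$ in the average-reward optimality equation. Hence $\mathbb EY\le-\delta$ for a constant $\delta>0$.

Let $p$ be the smooth density associated with $W$, and let $\nu=Ce^{-cH}$. For $u\in[0,H]$,
$$\mathbb P(S(s,a)>u)-\mathbb P(S(s)>u)\le2\nu+\mathbb P(T>H)+\mathbb E\Big[\beta^{-T}\!\int_0^Yp\Big(\frac{u-J-v}{\beta^T}\Big)dv;\ T\le H\Big].$$
On $\{T\le H\}$ we have $\beta^{-T}\le\min\{4,e^{2T/H}\}$, and the argument of $p$ is within $12T$ of $u$. Put $\varepsilon':=12\varepsilon+2/H$. By (3), the last expectation is at most
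$$\hat p(u)\Big(-\delta+\mathbb E[T;T>H]+\mathbb E\big[T(e^{\varepsilon'T}-1)\big]\Big)+\frac{4\nu\,\mathbb ET}{\varepsilon}.$$
The bracket is negative when $\varepsilon$ is a small constant and $H$ is large. Therefore
$$\mathbb P(S(s,a)>u)\le\mathbb P(S(s)>u)+Ce^{-cH}.\tag{10}$$
This is also trivially true for $u\notin[0,H]$.

*Step 3: arbitrary policies.* Let $\pi^{(t)}$ follow $\pi'$ before time $t$ and $\sigma$ from time $t$ on. Condition on the history and on the action of $\pi'$ at time $t$. By (10), passing from $\pi^{(t)}$ to $\pi^{(t+1)}$ raises any tail probability by at most $Ce^{-cH}$.

Sum this bound over $t<\lceil H^2\rceil$. The unnormalized returns of $\pi^{(\lceil H^2\rceil)}$ and $\pi'$ can be coupled to differ by at most $He^{-H}$. By Step 1, this shift changes a tail probability under $\sigma$ by at most $Ce^{-cH}$. Decreasing $c$ absorbs the factor $H^2$. ∎

## Appendix G: Proof of Proposition 11

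Take $\mathcal X=\{0,1\}$, $\alpha=1/4$, $P(1|x,a)=\frac14+\frac a2$, and
$$r(0,0)=\tfrac1{16},\qquad r(0,1)=0,\qquad r(1,0)=1,\qquad r(1,1)=\tfrac78.$$
The relaxation has $y^*(0,1)=\frac14$ and $y^*(0,0)=y^*(1,0)=\frac38$. Its dual solution has $h(1)-h(0)=\frac{15}{16}$, $\lambda=\frac{13}{32}$ and $\Delta(1,1)=\frac1{16}$. Also $\Phi=0$. So Assumption 5 holds.

In the $N$-arm system, changing one arm's state from 0 to 1 raises the optimal total value by at least $7/8$. An additional activation therefore gains at least $\frac{7\beta}{16}-\frac18\ge\frac14$. The unique optimal choice of counts uses the whole budget and serves state 0 first. The same argument applies at $\beta=1$. The MDP of counts has positive transitions and a non-constant reward, so Assumption 9 holds.

Put $\vartheta:=4^{-6NH}/2$. Let $E$ be the event that $\pi$ leaves some budget unused at a time $t<\lceil H\rceil$.

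Suppose first that $\mathbb P_\pi(E)\ge\vartheta$. Since $\beta^H\ge1/4$, the mean of $\bar R$ is at least $\vartheta/(16NH)$ below the optimum. The identity $\mathbb E\bar R=\int_0^1\mathbb P(\bar R>u)\,du$ gives $\operatorname{Gap}(\pi)\ge\vartheta/(16NH)$.

Suppose instead that $\mathbb P_\pi(E)<\vartheta$. A period with a full budget has average reward at most $31/32$. Off $E$, it follows that $\bar R\le1-(1-e^{-1})/32<63/64$. Under the policy that never activates, all arms occupy state 1 at times $1,\dots,\lceil5H\rceil$ with probability at least $2\vartheta$. On that event, $\bar R\ge\beta-e^{-5}>63/64$. Hence $\operatorname{Gap}(\pi)\ge\vartheta$.

In both cases $\operatorname{Gap}(\pi)\ge e^{-CNH}$. ∎
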